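# Two-User Erasure Interference Channels with Delayed Direct-Link CSIT: Capacity Regions at High Erasure Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user erasure interference channel in which each link is on independently with probability $p=1-q$. We ask what the capacity is when a transmitter learns, with delay, whether its own receiver heard it, but never learns whether it caused interference. Among the local views of Vahid and Calderbank, this describes V.1, V.3, V.4 and V.7. For $p\le 1/2$ we determine the capacity region of V.7, which was left open, and show that knowledge of the two direct links (V.3) achieves it. For $p\le 0.4815$ we determine the capacity region of V.4 and show that knowledge of one's own direct link (V.1) achieves it. These regions contradict the no-gain theorem previously stated for V.1, V.3 and V.4.

Our outer bounds hold for all $0<p<1$. For all such $p$ we find the largest rate of one user when the other has full rate, and we show that V.7 matches global delayed knowledge if and only if $q^2+q^3\ge1$. The main converse tool is a differential inequality for equivocation as a function of the erasure probability.

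## I. Introduction

The two-user erasure interference channel is a basic model of packet collisions in wireless networks. Its outputs at time $t$ are
$$Y_i[t]=G_{ii}[t]X_i[t]\oplus G_{\bar i i}[t]X_{\bar i}[t],\qquad i=1,2,\tag{1}$$
where $\bar i=3-i$ and all signals and gains lie in $\mathbb F_2$. Vahid, Maddah-Ali and Avestimehr [2] found its capacity region with global delayed channel state information at the transmitters (CSIT).

Vahid and Calderbank [1] asked which parts of this information matter, and they introduced a hierarchy of local views. They showed that delayed knowledge of both outgoing links is as good as global delayed CSIT. Four of their views contain the direct link but not the outgoing cross link. They stated that three of these are no better than no CSIT, and they left the fourth open.

These four views describe what ordinary acknowledgments provide, since a receiver normally acknowledges only its own packets. We ask exactly how much capacity acknowledgments give. We also ask whether it helps to overhear the other user's acknowledgments, or to learn about interference at one's own receiver.

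We find two new capacity regions, one for $p\le0.4815$ and one for $p\le1/2$. The first is obtained with one's own acknowledgments. The second, which is strictly larger, is obtained with the acknowledgments of both users. In these ranges, knowledge of the incoming cross link adds nothing to either. Both regions exceed the no-CSIT region, so Theorem 1 of [1] does not hold. We locate the gap in its proof in Remark 1.

For the converse, we consider an observer who sees each input of one transmitter with probability $1-z$, and we bound the derivative of its equivocation with respect to $z$. For achievability, each transmitter repeats individual bits and decides only afterwards which of them are private. The remaining bits are sent to both receivers in the next block.

Several earlier ideas are relevant. The value of delayed state feedback in broadcasting was shown in [3], [4]. Lin, Wang and Vahid [5], [6] showed that feedback from a single receiver already enlarges the capacity region of erasure broadcast channels. Comparisons between random samples of one codeword appear in the no-CSIT converses of [7], [8], and our bound for V.7 uses the entropy leakage argument of [2]. The formula for the derivative of the equivocation is familiar from EXIT analysis [9]. Our code combines rate splitting [10] with backward decoding [11].

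Section II gives the model and Section III the results. Sections IV and V prove the converse and achievability. Section VI treats instantaneous knowledge and the remaining values of $p$, and Section VII concludes.

## II. Problem Setting

The gain $G_{ij}[t]$ from ${\sf Tx}_i$ to ${\sf Rx}_j$ is Bernoulli with parameter $p\in(0,1)$, independently across links and time. We set
$$q=1-p,\qquad x=1-pq=q+p^2,\qquad s=1+q+q^2,\qquad \theta=\frac{1-q^2}{1-q^3}=\frac{1+q}{s}.$$

The messages $W_i\in\{1,\dots,2^{nR_i}\}$ are uniform and independent of each other and of the gains. The input $X_i[t]$ is a function of $W_i$ and of the gains up to time $t-1$ on the links in the view of ${\sf Tx}_i$. We keep the numbering of [1].

| View | Links known to ${\sf Tx}_i$ with unit delay |
|---|---|
| V.0 | none |
| V.1 | $G_{ii}$ |
| V.3 | $G_{ii},\ G_{\bar i\bar i}$ |
| V.4 | $G_{ii},\ G_{\bar i i}$ |
| V.7 | $G_{ii},\ G_{\bar i\bar i},\ G_{\bar i i}$ |
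| V.8 | all four |

Receiver ${\sf Rx}_i$ estimates $W_i$ from $Y_i^n$ and all the gains $G^n$. The capacity region $\mathcal C(\text{V.}j)$ is the closure of the set of rate pairs for which both average error probabilities can be made to vanish. It is convex and symmetric in the two users. Clearly $\mathcal C(\text{V.1})\subseteq\mathcal C(\text{V.4})$ and $\mathcal C(\text{V.3})\subseteq\mathcal C(\text{V.7})$.

## III. Statement of the Main Results

### A. Benchmarks

By [2],
$$\mathcal C(\text{V.0})=\{(R_1,R_2)\in[0,p]^2:\ R_1+R_2\le 1-q^2\},$$
$$\mathcal C(\text{V.8})=\{(R_1,R_2)\in[0,p]^2:\ R_i+(1+q)R_{\bar i}\le p(1+q)^2,\ i=1,2\}.$$
When $R_1=p$, the largest $R_2$ is $pq$ in the first region and $\min\{p,pq(1+q)\}$ in the second.

### B. Main Results

Let $\mathcal R_{\rm own}$ be the set of $(R_1,R_2)\in[0,p]^2$ such that, for $i=1,2$,
$$R_i+\Big(1-\frac qx\Big)(R_{\bar i}-pq)\le p,\tag{2}$$
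$$R_i+\Big(1-\frac{q^2}{x^2}\Big)(R_{\bar i}-pq)-\frac{p^3q}{x}R_{\bar i}\le p.\tag{3}$$
Let $\mathcal R_{\rm both}$ be the set of $(R_1,R_2)\in[0,p]^2$ such that, for $i=1,2$,
$$R_i+p(\theta R_{\bar i}-pq)\le p.\tag{4}$$
Finally, let $p_1=0.4815\ldots$ be the unique root in $(0,1/2)$ of
$$\varphi(p)=1-3p+4p^2-7p^3+7p^4-3p^5.$$

**Theorem 1.** *For every $p\in(0,1)$, we have $\mathcal C(\text{V.4})\subseteq\mathcal R_{\rm own}$ and $\mathcal C(\text{V.7})\subseteq\mathcal R_{\rm both}$.*

**Theorem 2.**

*(a) If $p\le p_1$, then*
$$\mathcal C(\text{V.1})=\mathcal C(\text{V.4})=\mathcal R_{\rm own}.$$
*For every $p\in(0,1)$, these three regions agree on the set where $\min\{R_1,R_2\}\le p/(1+p^2)$.*

*(b) If $p\le1/2$, then*
$$\mathcal C(\text{V.3})=\mathcal C(\text{V.7})=\mathcal R_{\rm both}.$$
*For every $p\in(0,1)$, the largest $R_2$ with $R_1=p$ is $\min\{p,pq/\theta\}$ in each of these three regions.*

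**Corollary 1.** *For every $p\in(0,1)$, View V.3 achieves a rate pair that V.4 does not. Each of $\mathcal C(\text{V.3})$ and $\mathcal C(\text{V.7})$ equals $\mathcal C(\text{V.8})$ if and only if $q^2+q^3\ge1$, that is, $p\le0.2451\ldots$*

*Proof.* Under V.4, the bound (2) with $R_1=p$ forces $R_2\le pq<\min\{p,pq/\theta\}$. Next, $pq/\theta\ge p$ is equivalent to $q^2+q^3\ge1$. In that case V.3 achieves the whole square $[0,p]^2$. Otherwise $pq/\theta<\min\{p,pq(1+q)\}$, because $s<(1+q)^2$. ∎

For $p=1/2$, the main example of [1], the results give the following values. The value $13/30$ is derived in Section VI-B.

| View | Largest $R_2$ with $R_1=1/2$ | Largest $R_1=R_2$ |
|---|---|---|
| V.0 | $1/4$ | $3/8$ |
| V.1, V.4 | $1/4$ | between $13/30$ and $23/53$ |
| V.3, V.7 | $7/24$ | $7/16$ |
| V.8 | $3/8$ | $9/20$ |

**Remark 1.** Theorem 1 of [1] asserts that V.1, V.3 and V.4 all have capacity region $\mathcal C(\text{V.0})$. At $p=1/2$, however, Theorem 2(a) gives the pair $(9/20,2/5)$, whose sum exceeds $3/4$.

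The argument in [1] passes to a channel with $G_{ii}=G_{i\bar i}$. This preserves the law of the links entering each receiver. It does not preserve the joint law of $X_2^n$ and $G_{21}^n$, because $X_2^n$ depends on $G_{22}^n$. For example, a bit repeated until it is acknowledged reaches the other receiver with probability $1/(1+q)$ in the true channel, and with probability one in the modified channel.

## IV. Proof of Theorem 1: Equivocation Under Random Sampling

The bounds $R_i\le p$ follow from $I(W_i;Y_i^n|W_{\bar i},G^n)\le pn$. By symmetry, it suffices to prove (2)–(4) for $i=1$.

Write $W=W_2$, $X_t=X_2[t]$, $G=G^n$ and $X_S=(X_t)_{t\in S}$. Define the sets of slots
$$A=\{t:G_{11}[t]=1\},\quad D=\{t:G_{22}[t]=1\},\quad Z=\{t:G_{21}[t]=1\},\quad Z_0=Z\setminus A,$$
and let $\mathcal E(S)=H(W|X_S,G)$.

The output $Y_2^n$ is a function of $(X_D,W_1,G)$, and $W_1$ is independent of $(W,G)$. Fano's inequality therefore gives
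$$\mathcal E(D)\le n\epsilon_n,\qquad \epsilon_n\to0.\tag{5}$$
Outside $A$, receiver ${\sf Rx}_1$ observes only $X_{Z_0}$. Hence
$$\begin{aligned}n(R_1-\epsilon_n)&\le H(Y_1^n|G)-H(Y_1^n|W_1,G)\\&\le pn+H(X_{Z_0}|G)-H(X_Z|G)\\&=pn-\big(\mathcal E(Z_0)-\mathcal E(Z)\big).\end{aligned}\tag{6}$$
Since $H(X_{Z_0}|G)\le pqn$, we also have
$$\mathcal E(Z_0)\ge n(R_2-pq).\tag{7}$$

It remains to bound $\mathcal E(Z_0)-\mathcal E(Z)$ from below. Let $F$ denote the gains in the view of ${\sf Tx}_2$ over the whole block. We write $H_f$ for entropy given $F=f$, with all index sets treated as fixed.

### A. Proof for View V.4

Here $F=(G_{12}^n,G_{22}^n)$. Let $S_z$ be a random set, independent of $(W,F)$, that omits each slot independently with probability $z$. Define the polynomial
$$e(z)=\mathbb E\,H_F(W|X_{S_z}).$$
The input $X^n$ is a function of $(W,F)$, and $(G_{11}^n,G_{21}^n)$ is independent of $(W,F)$. Thus
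$$\mathcal E(Z)=e(q),\qquad \mathcal E(Z_0)=e(x).$$

**Lemma 1.** *For $0<z<1$,*
$$ze'(z)\ge e(z)-n\epsilon_n,\tag{8}$$
$$ze'(z)\ge 2\big(e(z)-n\epsilon_n\big)-pz\,nR_2.\tag{9}$$

*Proof.* Differentiate with respect to the omission probability of each slot in turn. Since $X_t$ is a function of $W$ given $F$,
$$e'(z)=\sum_t\mathbb E\big[H_F(W|X_{S_z\setminus\{t\}})-H_F(W|X_{S_z\cup\{t\}})\big]=\sum_t\mathbb E\,H_F(X_t|X_{S_z\setminus\{t\}}).$$
The event $t\notin S_z$ has probability $z$ and is independent of $(F,S_z\setminus\{t\})$. Therefore
$$ze'(z)=\mathbb E\sum_t H_F(X_t|X_{S_z}).\tag{10}$$

Fix $f$ and $S$, and note that $f$ determines $D$. The acknowledged slots contribute
$$\sum_{t\in D}H_f(X_t|X_S)\ge H_f(X_D|X_S)\ge H_f(W|X_S)-H_f(W|X_D).\tag{11}$$
By (5), the right side has mean at least $e(z)-n\epsilon_n$. This proves (8).

The other slots contribute
$$\begin{aligned}\sum_{t\notin D}H_f(X_t|X_S)&\ge\sum_{t\notin D}H_f(X_t|X_S,X^{t-1})\\&=H_f(X^n|X_S)-\sum_{t\in D}H_f(X_t|X_S,X^{t-1})\\&\ge H_f(X_D|X_S)-\sum_{t\in D\setminus S}H_f(X_t|X^{t-1}).\end{aligned}\tag{12}$$
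Because the CSIT is delayed, $H_F(X_t|X^{t-1})$ depends only on gains before time $t$. It is thus independent of the event $t\in D\setminus S_z$, which has probability $pz$. The last sum in (12) therefore has mean $pz\,H(X^n|F)\le pz\,nR_2$. Adding the means of (11) and (12) proves (9). ∎

By (8) and (9), the functions
$$\frac{e(z)-n\epsilon_n}{z}\qquad\text{and}\qquad\frac{e(z)-n\epsilon_n-pz\,nR_2}{z^2}$$
are nondecreasing. Comparing their values at $q$ and at $x=q+p^2$ gives
$$e(q)\le\frac qx\,e(x)+n\epsilon_n,\qquad e(q)\le\frac{q^2}{x^2}\,e(x)+\frac{p^3q}{x}\,nR_2+n\epsilon_n.$$
Substitute each of these in (6), apply (7), and let $n\to\infty$. This yields (2) and (3).

**Remark 2.** Suppose a code sends uncoded bits, and $w_k$ of them are sent exactly $k$ times. Then $e(z)=\sum_k w_kz^k$. Inequality (9) reflects the fact that only a fraction $p$ of the bits can succeed at the first attempt. Lemma 1 extends this restriction to all codes.

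### B. Proof for View V.7

Now $F=(G_{11}^n,G_{12}^n,G_{22}^n)$. Let $B=A\cup Z=A\cup Z_0$, and write $S^{<t}=S\cap\{1,\dots,t-1\}$. Given $F$ and $Z_0$, each slot of $A$ lies in $Z$ with probability $p$. By the chain rule,
$$\begin{aligned}\mathcal E(Z_0)-\mathcal E(Z)&=H(X_{A\cap Z}|X_{Z_0},G)\\&\ge\mathbb E\sum_{t\in A\cap Z}H_F(X_t|X_{Z_0},X_{A^{<t}})\\&=p\,H(X_A|X_{Z_0},G)\\&\ge p\big(H(X_B|G)-pqn\big).\end{aligned}\tag{13}$$

We bound $H(X_B|G)$ by the leakage argument of [2]. The quantity $h_t=H_F(X_t|X_{(B\cup D)^{<t}})$ depends only on gains before time $t$. Slot $t$ lies in $B$ with probability $1-q^2$ and in $B\cup D$ with probability $1-q^3$. Hence
$$H(X_B|G)\ge(1-q^2)\sum_t\mathbb E\,h_t=\theta\,H(X_{B\cup D}|G)\ge\theta n(R_2-\epsilon_n),\tag{14}$$
where the last step uses (5). Combining (6), (13) and (14) proves (4). ∎

## V. Proof of Theorem 2: Choosing Private Bits After Transmission

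### A. Techniques and Coding Opportunities

A bit that is acknowledged quickly may never have reached the other receiver. A bit that is sent only while the other direct link is off cannot have collided with the other user's signal at that receiver. Bits of these two kinds are good candidates to remain private. We deliver all other bits to both receivers.

A *schedule* for $(R_1,R_2)$ is a procedure over $n$ slots in which ${\sf Tx}_i$ holds $\lfloor nR_i\rfloor$ bits. In each slot, ${\sf Tx}_i$ *selects* one of its bits or none. After slot $n$, it declares each bit *private* or *common*. These decisions may depend only on the direct-link gains that it knows at the time, and on coins known to all nodes.

Receiver ${\sf Rx}_j$ *hears* a bit of ${\sf Tx}_i$ in slot $t$ if the bit is selected in that slot and $G_{ij}[t]=1$. The schedule is *admissible* if every private bit of ${\sf Tx}_i$ is heard by ${\sf Rx}_i$ in exactly one slot, and in that slot ${\sf Rx}_i$ hears no private bit of ${\sf Tx}_{\bar i}$.

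We require the following counts, divided by $n$, to converge in probability to constants:

- $\pi_i$: the private bits of ${\sf Tx}_i$;
- $\eta_i$: those private bits that ${\sf Rx}_{\bar i}$ never hears;
- $\delta_i$: those private bits that ${\sf Rx}_{\bar i}$ hears, but only in slots with $G_{\bar i\bar i}=1$.

**Lemma 2.** *Suppose an admissible schedule for $(R_1,R_2)$ satisfies, for $i=1,2$,*
$$R_i+\delta_{\bar i}\le p,\qquad R_i+p\pi_{\bar i}\le p+\eta_i,\qquad R_1+R_2\le1-q^2+\eta_i.\tag{15}$$
*Then $(R_1,R_2)$ lies in the capacity region of any view in which the schedule can be run.*

*Proof.* **Encoding.** Fix $\gamma>0$ and use $K$ blocks of length $n'=\lceil(1+\gamma)n\rceil$. In the first $n$ slots of each block, run the schedule on new message bits. Nothing is selected in the remaining slots.

Let $c_i(b)$ be the vector of bits of ${\sf Tx}_i$ in block $b$ with its private entries set to zero, and let $c_i(0)=0$. In block $b$, ${\sf Tx}_i$ sends its sequence of selected bits, with zero for no selection, plus $M_{i,b}\,c_i(b-1)$. The matrices $M_{i,b}$ have $n'$ rows and independent uniform binary entries, and they are known to all nodes.

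After block $K$, the vectors $c_1(K)$ and $c_2(K)$ are sent to both receivers by time division and erasure coding. This takes $O(n)$ slots, independently of $K$.

**Decoding.** Each receiver works backwards through the blocks. We describe ${\sf Rx}_1$ in block $b$, assuming that it knows $c_1(b)$ and $c_2(b)$. It can reconstruct the schedule from the gains, so it subtracts the selected common bits.

The *signature* of a private bit is the indicator vector of the slots in which ${\sf Rx}_1$ hears it. Signatures belonging to the same transmitter have disjoint supports. Let $U\subseteq\mathbb F_2^{n'}$ be the span of all signatures. The remaining received vector equals
$$G_{11}M_{1,b}\,c_1(b-1)\oplus G_{21}M_{2,b}\,c_2(b-1)$$
plus an element of $U$, where the gains act as diagonal matrices. The receiver looks for the unique pair of common vectors consistent with this.

Condition on gains and coins for which all counts are within $o(n)$ of their nominal values. This event has probability tending to one, and we omit $o(n)$ terms below. There are $2^{n(R_i-\pi_i)}$ candidates for $c_i(b-1)$, and
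$$\dim U\le n(\pi_1+\pi_2-\eta_2).$$

A wrong pair, differing from the true one by $(d_1,d_2)$, is consistent only if
$$G_{11}M_{1,b}\,d_1\oplus G_{21}M_{2,b}\,d_2\in U.$$
This vector is uniform on $\mathbb F_2^J$, where $J$ is the set of slots in which $G_{i1}=1$ for some $i$ with $d_i\ne0$. The event therefore has probability $2^{\dim(U\cap\mathbb F_2^J)-|J|}$. Moreover, $\dim(U\cap\mathbb F_2^J)$ equals $\dim U$ minus the dimension of the projection of $U$ onto the slots outside $J$. There are three cases.

1. *Only $d_1\neq0$.* Then $|J|=pn'$. Outside $J$, only signatures of ${\sf Tx}_2$ are nonzero, and $n(\pi_2-\eta_2-\delta_2)$ of them are. The intersection has dimension at most $n(\pi_1+\delta_2)$.
2. *Only $d_2\ne0$.* Then $|J|=pn'$. Outside $J$, only signatures of ${\sf Tx}_1$ are nonzero. Since the schedule is independent of $G_{21}$, there are $nq\pi_1$ of these. The intersection has dimension at most $n(p\pi_1+\pi_2-\eta_2)$.
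3. *Both are nonzero.* Then $|J|=(1-q^2)n'$, and the intersection has dimension at most $n(\pi_1+\pi_2-\eta_2)$.

The exponents of the three union bounds, divided by $n$, are at most
$$R_1+\delta_2-(1+\gamma)p,\qquad R_2+p\pi_1-\eta_2-(1+\gamma)p,\qquad R_1+R_2-\eta_2-(1+\gamma)(1-q^2).$$
By (15), each is at most $-\gamma p$. So ${\sf Rx}_1$ recovers both common vectors of block $b-1$ with probability tending to one. After subtracting their contribution, it reads its private bits of block $b$ directly, by admissibility.

The same argument applies to ${\sf Rx}_2$. By averaging, we can fix the matrices and coins. Letting $n\to\infty$, then $K\to\infty$, and then $\gamma\to0$ completes the proof. ∎

Suppose both users have the same statistics $(\pi,\eta,\delta)$. Since $1-q^2=p+pq$, the conditions (15) hold whenever
$$R_1=p-\delta\ \ge\ R_2=pq+\eta+\delta\qquad\text{and}\qquad p\pi\le\eta+\delta.\tag{16}$$

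In the schedules below, phase lengths are fixed in advance and rounded down. A transmitter that runs out of eligible bits selects nothing, and any unfinished bit is common. These conventions change the counts by $o(n)$, and all stated limits follow from the law of large numbers.

### B. Transmission Strategy for View V.1

Choose $\rho\le\min\{R_1,R_2\}$ and $0\le\tau\le q\rho$ with $2(\rho+\tau)\le1$. The transmitters take turns running the following two phases. While one does so, the other selects nothing.

**Phase 1** ($\rho n$ slots). Select $\rho n$ different bits, once each.

**Phase 2** ($\tau n$ slots). Select, once each, $\tau n$ of the bits that were sent in Phase 1 and not acknowledged.

Acknowledged bits are private, and all others are common. The schedule is admissible because the transmitters never select in the same slot.

A private bit selected $k$ times is never heard by the other receiver with probability $q^k$. It counts towards $\eta+\delta$ with probability $x^k$. Therefore
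$$\pi=p(\rho+\tau),\qquad\eta=pq(\rho+q\tau),\qquad\delta=p^3\big(\rho+(x+q)\tau\big),\tag{17}$$
and $\eta+\delta=px(\rho+x\tau)$.

We impose $\rho=pq+\eta+\delta$. Since $1-px=q(1+p^2)$, this means
$$\rho=\frac{pq+px^2\tau}{q(1+p^2)}.\tag{18}$$
Consider the point $P(\tau)=(p-\delta,\rho)$. Using $\rho-pq=px(\rho+x\tau)$ and $x-q=p^2$, we get
$$\Big(1-\frac{q^2}{x^2}\Big)(\rho-pq)-\frac{p^3q}{x}\rho=\delta.$$
So $P(\tau)$ meets (3) with equality for $i=1$. The point $P(0)$ also meets (2) with equality.

**The point $P(0)$, for every $p$.** Here $\rho=p/(1+p^2)\le1/2$, and
$$p-\delta-\rho=\frac{p^3q}{1+p^2}>0.$$
Also $p\pi\le\eta+\delta$, because $x-p=q^2>0$. Thus (16) holds and $P(0)$ is achievable.

The point $(p,pq)$ lies in $\mathcal C(\text{V.0})$ and meets (2) with equality. Every point of $\mathcal R_{\rm own}$ with $R_2\le p/(1+p^2)$ is therefore dominated by a point on the segment from $(p,pq)$ to $P(0)$. With symmetry and Theorem 1, this proves the second claim of Theorem 2(a).

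**The symmetric point, for $p\le p_1$.** Appendix A shows that the two coordinates of $P(\tau)$ are equal at some $\tau^*>0$. It also shows that $\tau^*\le q\rho^*$ and $2(\rho^*+\tau^*)\le1$, where $\rho^*$ is given by (18). Since $x^2\ge9/16>p$, we again have $p\pi\le\eta+\delta$. Thus $P(\tau^*)=(\rho^*,\rho^*)$ is achievable.

The coefficient of $R_2$ in (3) is $p^3+(1-q^2/x^2)(1-px)$, which is positive. Hence every point of $\mathcal R_{\rm own}$ with $R_2\le R_1$ has $R_2\le\rho^*$. If also $R_2\ge p/(1+p^2)$, the point is dominated by a point on the segment from $P(0)$ to $P(\tau^*)$. This completes the proof of Theorem 2(a).

### C. Transmission Strategy for View V.3

Both transmitters now learn both direct links. For ${\sf Tx}_i$, call a slot *idle*, *good*, *bad* or *shared* according as $(G_{ii},G_{\bar i\bar i})$ equals $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$. A slot that is good for one transmitter is bad for the other.

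Every bit is selected repeatedly until it meets a non-idle slot. We call these selections its *primary attempts*. A bit is of *type 0* if its primary attempts end in a good slot, which has probability $q/(1+q)$. The probability that a bit is of type 0 and is never heard by the other receiver is
$$\sum_{k\ge0}q^{3k}\,pq^2=\frac{q^2}{s}=1-\theta.$$
Type 0 bits contribute nothing to $\delta$.

**The corner point, for every $p$.** Let $R_1=p$ and $R_2=\min\{p,pq/\theta\}$. Both transmitters work through their bits simultaneously, which takes a fraction $R_i/(1-q^2)<1$ of the slots. Exactly the type 0 bits are private. The schedule is admissible, since no private bit is selected in a bad slot. Its statistics are
$$\pi_i=\frac{qR_i}{1+q},\qquad\eta_i=(1-\theta)R_i,\qquad\delta_i=0.$$

The first condition in (15) is immediate. The third follows from $\theta R_2\le pq$ and $\eta_1\ge\eta_2$. For $i=2$, the second condition holds because $\theta R_2+p\pi_1\le pq+p^2=p$. For $i=1$, it reads $\pi_2\le1-\theta$. This holds because $ps^2=(1-q^3)s\le(1+q)^2$, so that
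$$\pi_2\le\frac{pq^2s}{(1+q)^2}\le\frac{q^2}{s}.$$

With Theorem 1, this proves the second claim of Theorem 2(b). If $q^2+q^3\ge1$, the corner point is $(p,p)$, and the first claim follows as well.

**The symmetric point, for $p\le1/2$ and $q^2+q^3<1$.** By convexity and symmetry, it remains to achieve the point $(R,R)$ that meets (4) with equality. Put
$$R=\frac{(1+pq)(1-q^3)}{2+q},\qquad g=\theta R-pq=\frac{p(1-q^2-q^3)}{2+q}>0,\tag{19}$$
so that $R=p-pg$. Define
$$T=\frac{R}{1-q^2},\qquad L=\min\{R,1-T\},\qquad u=\frac{L}{1+pq}.$$
The schedule has four phases.

**Phase 1** ($(R-L)n$ slots). Both transmitters select a new bit in every slot.

**Phase 2** ($2un$ slots). Each transmitter in turn selects $un$ new bits, while the other selects nothing.

**Phase 3** ($2pqun$ slots). Each transmitter in turn selects $pqun$ new bits. Meanwhile, the other gives one *extra attempt* to each of its $pqun$ bits that met a bad slot in Phase 2.

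**Phase 4** ($q^2Tn$ slots). Both transmitters complete the primary attempts of their $q^2Rn$ bits whose first slot was idle.

The total length is $(R+L+q^2T)n=(T+L)n\le n$.

In Phases 2 and 3, a slot is *owned* by the transmitter that selects a new bit. In Phases 1 and 4, a fair coin chooses the owner of each slot. A bit is of *type 1* if its primary attempts end in a shared slot owned by its transmitter. It is of *type 2* if it has an extra attempt and that attempt falls in a good slot.

All type 0 bits are private. Each bit of type 1 or 2 is private independently with probability $\alpha$. All other bits are common.

*Admissibility.* A private bit is heard by its own receiver exactly once, in a good or a shared slot. In a shared slot, only the owner's bit can be private. A good slot is bad for the other transmitter. The only private bits ever selected in a bad slot are type 2 bits in Phase 2, and in that phase only one transmitter selects at a time.

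*Statistics.* Call a bit of ${\sf Tx}_i$ *hidden* if ${\sf Rx}_{\bar i}$ never hears it in a slot with $G_{\bar i\bar i}=0$.

Each transmitter makes $Tn$ primary attempts. Of these, $Rn/(1-q^3)=\theta Tn$ involve a bit that the other receiver has not heard before. The $Ln$ primary attempts in Phases 2 and 3 are first attempts in owned slots. Every other primary attempt is in an owned slot with probability $1/2$.

There are thus $p^2(L+T)n/2$ bits of type 1, of which $p^2(L+\theta T)n/2$ are hidden. There are $p^2q^2un$ bits of type 2, of which a fraction $q$ are hidden. Types 1 and 2 together contain $Nn$ bits, of which $\Gamma n$ are hidden, where
$$N=\frac{p^2}{2}(L+T)+p^2q^2u,\qquad\Gamma=\frac{p^2}{2}(L+\theta T)+p^2q^3u.\tag{20}$$

Each bit of type 1 or 2 is selected in exactly one slot with $G_{\bar i\bar i}=1$. The other receiver hears it there with probability $p$, independently of whether it is hidden. Consequently,
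$$\pi=\frac{qR}{1+q}+\alpha N,\qquad\eta=(1-\theta)R+q\alpha\Gamma,\qquad\delta=p\alpha\Gamma.\tag{21}$$

Take $\alpha=g/\Gamma$. By (19), $p-\delta=R$ and $pq+\eta+\delta=R$. Appendix B verifies that $\alpha\le1$ and $p\pi\le\eta+\delta$. Hence (16) holds, and Theorem 2(b) is proved. ∎

## VI. Discussion

### A. Instantaneous Local CSIT

The same tools show how much of the loss is due to delay. Let $\mathcal C^{\rm inst}(\text{V.}j)$ be the capacity region when $X_i[t]$ may also depend on the time-$t$ gains in the view of ${\sf Tx}_i$.

**Theorem 3.** *Let $p\le1/2$. Then $\mathcal C^{\rm inst}(\text{V.1})=\mathcal C^{\rm inst}(\text{V.4})$ is the subset of $[0,p]^2$ defined by (2) alone. Also, $\mathcal C^{\rm inst}(\text{V.3})=\mathcal C^{\rm inst}(\text{V.7})$ is the subset of $[0,p]^2$ defined by*
$$R_i+p(R_{\bar i}-pq-pq^2)\le p,\qquad i=1,2.\tag{22}$$

*Proof.* Section IV uses delay only in (9) and (14), so (2) remains valid for V.4. For V.7, replace (14) by
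$$H(X_B|G)\ge H(X_D|G)-\mathbb E|D\setminus B|\ge n(R_2-\epsilon_n-pq^2).$$
This gives (22). Lemma 2 holds with the same proof for schedules that use the current direct gains.

For V.1, the corner $(p,pq)$ needs no CSIT. For the symmetric point, put $\pi=p^2/(x+p^2)$. Each transmitter takes a turn of $\pi n/p$ slots and selects a new private bit whenever its direct link is on. The two turns fit because $x+p^2-2p=q(1-2p)\ge0$. We have $\eta=q\pi$ and $\delta=p^2\pi$. Then (16) holds with $R_1=R_2=pq+x\pi\ge\pi$, and this point meets (2) with equality.

For V.3, each transmitter selects a new private bit in every good slot and in $gn$ shared slots. The two transmitters use different shared slots, which is possible if $g\le p^2/2$. Then $\pi=pq+g$, $\eta=pq^2+qg$ and $\delta=pg$. Since $p\le q$, we have $p\pi\le\eta+\delta$.

With $g=0$, the conditions (15) hold at the corner $(p,\min\{p,pq+pq^2\})$. This corner is $(p,p)$ if $p\le q^2$. Otherwise take $g=p(p-q^2)/(1+p)$, which is at most $p^2/2$ because $p\le2q$. Then (16) gives the symmetric point of (22). ∎

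Thus, for V.1 and V.4 with $p\le p_1$, the cost of delay is exactly the constraint (3). Theorem 3 also corrects Remark 1 of [1], which extends the no-gain claim to instantaneous knowledge.

### B. Larger Values of $p$

We have not determined the whole region for V.1 and V.4 when $p>p_1$, or for V.3 and V.7 when $p>1/2$. Our schedules keep the private bits of the two users apart, and beyond these values they run out of slots before reaching the symmetric point of the outer bound.

The remaining gap can be small. At $p=1/2$, take $\rho=13/30$ and $\tau=1/15$ in Section V-B, without imposing (18). Then (17) gives $\pi=1/4$, $\eta=7/60$ and $\delta=31/480$, and (15) holds at $R_1=R_2=13/30$. The outer bound (3) reads $36R_i+17R_{\bar i}\le23$. The symmetric capacities of V.1 and V.4 therefore lie in $[13/30,\,23/53]$, an interval of length $1/1590$.

## VII. Conclusion and Future Directions

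We determined the capacity regions of V.1 and V.4 for $p\le p_1$, and of V.3 and V.7 for $p\le1/2$. In these ranges, a transmitter that does not know its outgoing cross link gains from its own acknowledgments and gains further from the other user's. It gains nothing more from its incoming cross link.

The main open question is the capacity for larger $p$. Each of our outer bounds examines the input of one transmitter at a time. A tight bound may have to account for the competition between the two users for slots in which to deliver private bits.

## Appendix A: The Symmetric Point for View V.1

Let $\Delta=(1+p^2)x^2+p^2q$. We use the identities $x+q=1+q^2$ and $(1+p^2)(1+q^2)=1+x^2$. From (17) and (18),
$$p-\delta-\rho=\frac{p\,(p^2q^2-\Delta\tau)}{q(1+p^2)}.$$
The coordinates of $P(\tau)$ are therefore equal at
$$\tau^*=\frac{p^2q^2}{\Delta},\qquad\rho^*=\frac{px^2+p^3q(1+q^2)}{\Delta}.$$
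Since $pq\le1/4<x^2$, we have $\tau^*\le q\rho^*$. Expanding in powers of $p$ gives
$$1-2(\rho^*+\tau^*)=\frac{q\,\varphi(p)}{\Delta}.$$
On $[0,1/2]$,
$$\varphi'(p)=-3+8p-21p^2+28p^3-15p^4\le-3+8p-7p^2<0.$$
Also $\varphi(0)=1$ and $\varphi(1/2)=-1/32$. So $p_1$ is well defined, and $2(\rho^*+\tau^*)\le1$ for $p\le p_1$.

## Appendix B: The Symmetric Point for View V.3

Throughout, $q\ge1/2$ and $q^2+q^3<1$. In particular, $q^3<1/2$. Put $\kappa=1+2q^3/(1+pq)$, so that $\Gamma=\frac{p^2}{2}(\kappa L+\theta T)$.

**Proof that $g\le\Gamma$.** From (19),
$$\theta T=\frac{1+pq}{2+q},\qquad 1-T=\frac{1+q+q^4}{(1+q)(2+q)}.$$
Let $\Lambda=(2+q)\kappa L$. Then
$$\frac{2(2+q)}{p}(\Gamma-g)=p(\Lambda-1)+q(3q^2-1),\tag{23}$$
and $\Lambda=\min\{\Lambda_1,\Lambda_2\}$, where
$$\Lambda_1=1+q^3(1-2q^3)+pq(1-q^3),\qquad\Lambda_2=\Big(1+\frac{q^4}{1+q}\Big)\kappa.$$
Both are at least one, so (23) is nonnegative for $q\ge3/5$.

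For $1/2\le q\le3/5$,
$$\Lambda_1\ge1+\frac3{32}+0.24\cdot0.78>\frac54,\qquad\Lambda_2\ge\frac{25}{24}\cdot\frac65=\frac54.$$
The right side of (23) is then at least
$$\frac p4+q(3q^2-1)=\frac{(2q-1)(6q^2+3q-1)}{4}\ge0.$$

**Proof that $p\pi\le\eta+\delta$.** By (21), the claim is equivalent to
$$\frac{Rq\,(1-q-q^2-q^3)}{(1+q)s}\le\alpha(\Gamma-pN).\tag{24}$$
Since $q\ge p$ and $\theta\ge2/3$, equation (20) gives
$$\Gamma-pN\ge\frac{p^2}{2}\big(qL+(\theta-p)T\big)\ge0.$$
For $q\ge0.55$, the left side of (24) is negative, so the claim holds.

For $1/2\le q\le0.55$, we have $\kappa\le4/3$ and $\theta\ge4/5$. Hence $q\ge\frac38\kappa$ and $\theta-p\ge\frac38\theta$, which gives $\Gamma-pN\ge\frac38\Gamma$. In this range (19) gives $g\ge0.09$, so the right side of (24) is at least $\frac38g>\frac1{32}$. The left side is at most $\frac12\cdot\frac12\cdot\frac18=\frac1{32}$. ∎
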